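# The Cost of Learning Geometric Bias from History: Near-Tight Deterministic Bounds for Fixed-Penalty Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods correct for heterogeneity in two ways. Some collect client gradients at the server model. Others, such as FedDyn and FedScar, infer the correction from past locally trained models. We determine, up to logarithmic factors, what the second approach costs. The client losses are $L$-smooth and $\delta$-weakly convex, with Hessian dissimilarity at most $\delta$. Each client exactly solves a proximal problem with a fixed penalty $\beta\ge4\delta$, and its linear correction may be any deterministic function of the history.

Let $\Delta$ be the initial gap, $\varepsilon$ the target norm of the Moreau-envelope gradient, and $Q=\delta\Delta/\varepsilon^2$. Suppose that gradients may be collected at the start and $P$ more times. For $L\ge4\delta$ and $Q$ above an absolute constant, the dimension-free minimax number of rounds under the best penalty is

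$$
\tilde\Theta\Big(Q\Big[1+\min\Big\{(L/\delta)^{1/8},\ \sqrt{Q/(P+1)}\Big\}\Big]\Big).
$$

With history alone and small $\varepsilon$, this is $\tilde\Theta(\delta^{7/8}L^{1/8}\Delta/\varepsilon^2)$. It is polynomially smaller than the $O(L\Delta/\varepsilon^2)$ guarantees for federated ADMM, and polynomially larger than the $O(\delta\Delta/\varepsilon^2)$ attainable with fresh gradients.

## 1. Introduction

Local training saves communication when the clients' losses have similar curvature. To obtain this saving, client $i$ must subtract its bias $\nabla f_i(x)-\nabla f(x)$, where $f$ is the global loss and $x$ is the server model. If the bias is measured in every round, the number of rounds depends on the Hessian dissimilarity $\delta$ instead of the smoothness constant $L$ (Patel et al., 2022; Jiang et al., 2024; Tovmasyan et al., 2026).

Many methods never make this measurement. They add a proximal term and a linear correction to each local loss, and they update the correction from the models that clients return. FedDyn (Acar et al., 2021) uses one dual variable for this purpose. FedScar (Lu et al., 2026) adds a second one with a forgetting factor, and argues that the *geometric bias* caused by heterogeneity can be learned from the optimization history. Its analysis models the second variable as a moving average of noisy gradient differences at the server model (their Eq. 79). The algorithm itself observes only trained models.

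Can history replace the measurement, if the correction rule may be arbitrarily sophisticated? We show that it can do so only in part. An error in the correction is a linear term, so it changes no Hessian at a given point. It can, however, move two clients to points where their common loss has very different curvature. An error that lies in sharp directions also stays almost invisible in the trained models. It can therefore accumulate unnoticed and slow training later.

We work with $L$-smooth, $\delta$-weakly convex clients of Hessian dissimilarity at most $\delta$, and with exact local solves at one penalty $\beta\in[4\delta,L]$. Initial gradients are given, and stationarity is measured by the Moreau envelope. In this setting the contributions are as follows.

- **A lower bound for every correction rule.** For $Q=\delta\Delta/\varepsilon^2$ above an absolute constant and in high enough dimension, every deterministic method that collects gradients at most $P$ further times needs
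$$\tilde\Omega\Big(Q\Big[\sqrt{\beta/\delta}+\min\big\{(L/\beta)^{1/6},\sqrt{Q/(P+1)}\big\}\Big]\Big)$$
rounds. Memory and server computation are unrestricted (Theorem 5.5).
- **A matching method.** FedReset uses history for a prescribed number of steps and then recomputes the bias. It attains the bound up to logarithms, for every such $\beta$ and $P$ (Theorem 5.4).
- **The trade-off between history and fresh gradients.** When $P=0$ and $Q\ge(L/\delta)^{1/4}$, the best possible overhead over $Q$ rounds is $\tilde\Theta((L/\delta)^{1/8})$. Lowering it to $\lambda\ge1$ takes about $Q/\lambda^2$ gradient collections, up to logarithms (Corollary 5.6).

## 2. Preliminaries and Motivation

### 2.1. Federated Optimization and Heterogeneity

There are $N\ge2$ clients with losses $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_if_i$. The **bias** of client $i$ is

$$\mathcal D_i(x)=\nabla f_i(x)-\nabla f(x).$$

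This is the quantity that the geometric-bias variable tracks in the analysis of Lu et al. (2026, Section 5.2).

For $\delta$-weakly convex $f$, define the Moreau envelope

$$\mathcal M(x)=\min_w\{f(w)+\delta\|w-x\|^2\},$$

and let $\hat x$ be the minimizer. Then $\nabla\mathcal M(x)=2\delta(x-\hat x)=\nabla f(\hat x)$. Following Davis & Drusvyatskiy (2019), we call $x$ **$\varepsilon$-stationary** if $\|\nabla\mathcal M(x)\|\le\varepsilon$. Proposition 5.7 transfers the results to $\|\nabla f\|$.

### 2.2. Training Rounds and Probes

A method knows the problem constants and receives every $\nabla f_i(0)$ for free. Each later round is of one of two kinds.

In a **training round**, the method chooses vectors $u_1,\dots,u_N$, and client $i$ returns

$$
\arg\min_w\Big\{f_i(w)+\frac\beta2\|w\|^2-\langle u_i,w\rangle\Big\}.\tag{1}
$$

In a **probe**, the method chooses one point for each client, and the client returns its gradient there.

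All choices may depend arbitrarily on all earlier replies. After each round the method proposes a candidate model. It succeeds once a candidate is $\varepsilon$-stationary.

The vector $u_i$ absorbs both the proximal center and the linear correction. FedScar's local objective, its Eq. (7), is (1) with $u_i=\beta w^t-\beta h_i+b_i-\bar b$. With exact local solves, FedScar is therefore a method with no probes. So are FedProx (Li et al., 2020), FedSplit (Pathak & Wainwright, 2020), FedPD (Zhang et al., 2021) and FedDyn.

### 2.3. From Stale Bias to Extra Rounds

The following heuristic explains the exponents. Set $\delta=\varepsilon=1$, so that optimization takes about $Q$ steps of unit length.

After $n$ steps, the bias may have moved by $n$. A squared error of $n^2$, spread over $n$ steps, leaves an error of norm $\sqrt n$ at each step. Overcoming that error takes about $\sqrt n$ rounds.

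The method can instead erase the error, with one probe or with about $\sqrt{L/\beta}$ training rounds. Without probes, the cost per step is thus about

$$\sqrt\beta+\sqrt n+\frac{\sqrt{L/\beta}}{n},$$

where $\sqrt\beta$ is the cost of moving against the penalty. Optimizing over $n$ gives $\sqrt\beta+(L/\beta)^{1/6}$, and optimizing over $\beta$ gives $L^{1/8}$. The main work is to prove that no other use of history does better.

*Table 1.* Rounds to stationarity. The first two rows bound $\|\nabla f\|$ and do not need $\delta$-weak convexity. The second assumes dissimilarity at most $\delta$ for each client. The last row is for the model of Section 2.2, under Assumptions 5.1–5.3 and for small $\varepsilon$.

| Method | Gradients at the server model | Rounds |
|---|---|---|
| FedDyn, FedPD | not used | $O(L\Delta/\varepsilon^2)$ |
| DANE+ | every round | $O(\delta\Delta/\varepsilon^2)$ |
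| Best deterministic rule (this paper) | only at the start | $\tilde\Theta(\delta^{7/8}L^{1/8}\Delta/\varepsilon^2)$ |

## 3. Related Work

**Correction from history.** Standard nonconvex analyses of ADMM and its federated versions take a penalty of order $L$ (Themelis & Patrinos, 2020; Acar et al., 2021; Zhang et al., 2021; Sun & Tao, 2026). FedScar assumes bounded Hessian dissimilarity, but its rate does not improve as that constant shrinks. These works study particular update rules. We optimize over all deterministic rules.

**Correction from gradients.** DANE (Shamir et al., 2014) and Option I of SCAFFOLD (Karimireddy et al., 2020) measure the bias directly. Patel et al. (2022) and Jiang et al. (2024) obtain $O(\delta\Delta/\varepsilon^2)$ rounds for nonconvex losses, and the former prove a matching lower bound. Tovmasyan et al. (2026) prove sharp similarity-dependent rates for Option I and a client-selection variant. Novoselov et al. (2026) compare oracle models in the different setting of interpolation. Our result gives the dependence on the number of gradient measurements.

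**Sources of the techniques.** Zero chains and resisting rotations go back to Nemirovski & Yudin (1983), and the tridiagonal quadratic is that of Nesterov (2004). The nonconvex chain and the multiplicative activation of blocks adapt Carmon et al. (2020; 2021). Giving alternate links to two clients follows Arjevani & Shamir (2015) and, for proximal oracles, Woodworth & Srebro (2016). The term $\sqrt{\beta/\delta}$ parallels the gradient lower bound of Zhou & Gu (2019). Our method builds on the proximal method of multipliers (Rockafellar, 1976) and accelerated proximal points (Güler, 1992).

The new part of the lower bound is a link shared by all clients, whose stiffness is switched on by a concealed linear term. It makes clients with similar Hessians behave like clients with very different ones.

## 4. Methodology

We write $w=(w_1,\dots,w_N)$ for a tuple of client vectors, with inner product $\frac1N\sum_i\langle w_i,w_i'\rangle$. Its mean is $\bar w$, and its centered part is $\tilde w=(w_i-\bar w)_i$. A vector in $\mathbb R^d$ is identified with the constant tuple.

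### 4.1. The Multiplier Step

FedReset keeps a model $x$ and a centered bias estimate $b$. Put

$$F^x(w)=\frac1N\sum_if_i(w_i)+\delta\|w-x\|^2.$$

For $B>0$, define

$$
W_B(x,b)=\arg\min_w\Big\{F^x(w)-\langle b,w\rangle+\frac B2\|\tilde w\|^2\Big\}.\tag{2}
$$

A step computes $w\approx W_B(x,b)$ and sets $x\leftarrow\bar w$ and $b\leftarrow b-B\tilde w$. The parameter $B$ penalizes only disagreement between clients, so a large $B$ does not shorten the step. Although clients can only solve (1), Lemma B.1 computes (2) in $\tilde O(\sqrt{B/\delta})$ training rounds for any $B\ge2\beta$.

### 4.2. Resetting the Bias

A reset replaces $b$ by an accurate estimate of $\mathcal D(x)$. One probe suffices. Without a probe, the server searches for the vectors $u_i$ that make every client return $x$. These are $u_i=\nabla f_i(x)+\beta x$, and the search takes $\tilde O(\sqrt{L/\beta})$ training rounds.

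### 4.3. The Optimization Loop

**Algorithm 1 (FedReset).** Set

$$
n=\Big\lceil\min\Big\{(L/\beta)^{1/3},\frac{10Q}{P+1}\Big\}\Big\rceil,\qquad B=\max\{9n\delta,\,2\beta\}.
$$

Start from $x=0$ and $b=\mathcal D(0)$. Run $\lceil10Q/n\rceil$ epochs, each as follows.

1. Except in the first epoch, reset $b$ to a centered tuple within $\varepsilon/10$ of $\mathcal D(x)$. Use a probe if $10Q/(P+1)\le(L/\beta)^{1/3}$, and training rounds otherwise.
2. Take $n$ multiplier steps, computing (2) to accuracy $\varepsilon/(10B)$. Propose every model $x$ as a candidate.

## 5. Theoretical Analysis

### 5.1. Convergence Analysis

**Assumption 5.1 (Curvature).** Each $\nabla f_i$ is $L$-Lipschitz, and each $f_i+\frac\delta2\|\cdot\|^2$ is convex.

**Assumption 5.2 (Hessian dissimilarity).** For all $x,x'$,
$$\frac1N\sum_i\|\mathcal D_i(x)-\mathcal D_i(x')\|^2\le\delta^2\|x-x'\|^2.$$

**Assumption 5.3 (Initial gap).** $f(0)-\inf f\le\Delta$.

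**Remark.** Assumption 5.2 follows from the Hessian bound in FedScar's Assumption 5.3. Weak convexity makes (1) well posed for penalties far below $L$. Gradient dissimilarity need not be bounded.

Let $T^*(\beta,P)$ be the least $T$ with the following property: in every dimension, some deterministic method with at most $P$ probes succeeds within $T$ rounds on all instances satisfying Assumptions 5.1–5.3. Define

$$
Q=\frac{\delta\Delta}{\varepsilon^2},\qquad h=\min\Big\{(L/\beta)^{1/6},\ \sqrt{Q/(P+1)}\Big\}.
$$

The letters $c,C$ denote positive absolute constants. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log(LQ/\delta)$.

**Theorem 5.4 (Convergence of FedReset).** *Let Assumptions 5.1–5.3 hold, with $4\delta\le\beta\le L$ and $Q\ge1$. FedReset uses at most $P$ probes and at most*

$$
CQ\big(\sqrt{\beta/\delta}+h\big)\log^2(LQ/\delta)
$$

*rounds. The mean of $\|\nabla\mathcal M(x)\|^2$ over the starting points of its steps is at most $\varepsilon^2$.*

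**Remark.** A single step may be inaccurate, because the bias error can be much larger than the step. The proof shows that an inaccurate step removes a proportional part of the squared bias error. This controls the total error over an epoch.

### 5.2. A Lower Bound for Every Correction Rule

**Theorem 5.5 (Limit of learning from history).** *Let $N\ge2$, $P\ge0$, $\min\{\beta,L\}\ge4\delta$ and $Q\ge C$. Then*

$$
T^*(\beta,P)\ \ge\ cQ\Big(\sqrt{\min\{\beta,L\}/\delta}+\frac{h}{\log(2+h)}\Big).
$$

*In the hard instances, every $\mathcal D_i$ is $\delta$-Lipschitz and vanishes at the initial point.*

**Remark.** The proof also covers every realization of a randomized method whose queries and candidates lie in the span of the initial gradients and earlier replies. This includes client sampling and FedScar's normalized moving average, with exact local solves. Reporting loss values along with the replies does not help.

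### 5.3. The Trade-off under the Best Penalty

**Corollary 5.6.** *Let $\kappa=L/\delta\ge4$ and $Q\ge C$. Then*

$$
\min_{\beta\ge4\delta}T^*(\beta,P)=\tilde\Theta\Big(Q\Big[1+\min\big\{\kappa^{1/8},\sqrt{Q/(P+1)}\big\}\Big]\Big).
$$

*Proof.* For the upper bound, take the better of $\beta=4\delta$ and $\beta=\delta\max\{4,\kappa^{1/4}\}$ in Theorem 5.4.

For the lower bound, the first term in the parentheses of Theorem 5.5 is always at least $1$. If $\beta\ge\delta\kappa^{1/4}$, it is at least $\kappa^{1/8}$. Otherwise $(L/\beta)^{1/6}\ge\kappa^{1/8}$, and the second term gives the claim. ∎

**Remark.** Without probes, the complexity is $\tilde\Theta(Q^{3/2})$ until $Q$ reaches $\kappa^{1/4}$, and $\tilde\Theta(\kappa^{1/8}Q)$ afterwards. On very sharp losses, relying on history therefore changes the accuracy dependence from $\varepsilon^{-2}$ to $\varepsilon^{-3}$.

**Proposition 5.7 (Gradient norm).** *Suppose success instead requires $\|\nabla f(x)\|\le\varepsilon$. Theorem 5.5 still holds, with different constants. The round bound of Theorem 5.4 holds with different constants and an additional $\tilde O(\kappa^{5/6})$ training rounds. In particular, Corollary 5.6 holds for this criterion when also $Q\ge\kappa$.*

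## 6. Conclusion

For weakly convex clients with similar Hessians and a fixed proximal solver, history removes most of the dependence on smoothness. No deterministic rule removes all of it. At high accuracy the remaining factor is $(L/\delta)^{1/8}$, up to logarithms. Reducing it to a logarithmic factor requires fresh gradients at nearly the frequency used by DANE.

The results concern optimization and make no claim about test error. The lower bound uses high dimension, exact local solves and a single penalty. General randomized methods, a fixed number of local SGD steps, and the logarithmic gap remain open.

## References

Acar, D. A. E., et al. Federated learning based on dynamic regularization. *ICLR*, 2021.

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points, I and II. *Mathematical Programming*, 2020 and 2021.

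Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optimization*, 2019.

Güler, O. New proximal point algorithms for convex minimization. *SIAM J. Optimization*, 1992.

Jiang, X., Rodomanov, A., and Stich, S. U. Federated optimization with doubly regularized drift correction. *ICML*, 2024.

Karimireddy, S. P., et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

Li, T., et al. Federated optimization in heterogeneous networks. *MLSys*, 2020.

Lu, J., Xiang, Y., Chen, Y., Li, G., Cao, S., and Wen, G. FedScar: Correcting geometric bias for flatness-consistent federated learning. *ICML*, 2026.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Novoselov, K., Dorn, Y., Dvinskikh, D., and Gasnikov, A. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

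Patel, K. K., Wang, L., Woodworth, B., Bullins, B., and Srebro, N. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

Pathak, R. and Wainwright, M. J. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.

Rockafellar, R. T. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1976.

Schmidt, M., Le Roux, N., and Bach, F. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

Shamir, O., Srebro, N., and Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

Sun, Y. and Tao, D. A consistency principle for federated learning. arXiv:2611.39510, 2026.

Themelis, A. and Patrinos, P. Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results. *SIAM J. Optimization*, 2020.

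Tovmasyan, Z., Hanzely, S., Shulgin, E., Richtárik, P., and Stich, S. U. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Zhang, X., Hong, M., Dhople, S., Yin, W., and Liu, Y. FedPD: A federated learning framework with adaptivity to non-IID data. *IEEE Trans. Signal Processing*, 2021.

Zhou, D. and Gu, Q. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

## A. Notation and Scaling

| Symbol | Description |
|---|---|
| $L,\delta$ | Smoothness; bound on negative curvature and Hessian dissimilarity |
| $\beta,P$ | Penalty of the local solver; number of probes allowed |
| $Q$ | $\delta\Delta/\varepsilon^2$ |
| $\mathcal D(x),b$ | Tuple of client biases; its estimate |
| $\mathcal M,\hat x$ | Moreau envelope; proximal point of $x$ |

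Replacing every $f_i(w)$ by $\lambda_1f_i(\lambda_2w)$, with $\lambda_1,\lambda_2>0$, gives an equivalent problem with the same $\beta/\delta$, $L/\delta$ and $Q$. We may therefore give $\delta$ and $\varepsilon$ any positive values. Symbols introduced in Appendix B are local to it.

## B. Convergence Analysis

Take $\delta=\varepsilon=1$, so that $\Delta=Q$. Subtract the known linear function $\langle\mathcal D_i(0),\cdot\rangle$ from each $f_i$. This leaves $f$ unchanged and only shifts $u_i$. We may thus assume $\mathcal D(0)=0$, and smoothness gives $\|\nabla f_i(0)\|^2=\|\nabla f(0)\|^2\le2LQ$. The function $F^x$ is $1$-strongly convex and $(L+2)$-smooth.

### B.1. Auxiliary Lemmas

We use the following consequence of Schmidt et al. (2011, Proposition 4). Apply Nesterov's method to a $\mu$-strongly convex, $\varkappa\mu$-smooth function with minimizer $v^*$, using gradients with errors of norm at most $\zeta$. Then

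$$
\|v_k-v^*\|\le\sqrt{2\varkappa}\,e^{-k/(2\sqrt\varkappa)}\|v_0-v^*\|+4\sqrt\varkappa\,\zeta/\mu.\tag{3}
$$

**Lemma B.1 (Simulation by training rounds).** *Let $b$ be centered and $B\ge2\beta$. Let $Z\ge4$ bound $\|x\|,\|b\|,L,B,Q$ and $1/\eta$. To accuracy $\eta$, one can compute*

1. *$\mathcal D(x)$ in $O(\sqrt{L/\beta}\log Z)$ training rounds;*
2. *$W_B(x,b)$ in $O(\sqrt B\log^2Z)$ training rounds.*

*Proof.* Start every run of Nesterov's method at zero. By strong convexity, the minimizers below have norm polynomial in $Z$. By (3), so do all query points. Any inverse-polynomial accuracy therefore takes $O(\sqrt\varkappa\log Z)$ iterations and needs only inverse-polynomial gradient accuracy.

For part 1, let $\psi_i$ be the convex conjugate of $f_i+\frac\beta2\|\cdot\|^2$. It is $(2/\beta)$-smooth and $1/(2L)$-strongly convex, and the reply (1) equals $\nabla\psi_i(u_i)$. The function $\frac1N\sum_i[\psi_i(u_i)-\langle u_i,x\rangle]$ has condition number at most $4L/\beta$ and minimizer $u_i=\nabla f_i(x)+\beta x$. Minimize it and center the result.

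For part 2, put $\gamma=\beta-2\ge\beta/2$. We first compute $W_\gamma(x,a)$ for a centered $a$. Consider, for $v\in\mathbb R^d$,

$$
\Phi_1(v)=\min_w\Big\{F^x(w)-\langle a,w\rangle+\frac\gamma2\|w-v\|^2\Big\}.
$$

The minimizing $w$ is the reply to $u_i=a_i+2x+\gamma v$, and it is $1$-Lipschitz in $v$. The function $\Phi_1$ is $\gamma$-smooth and $\frac{\gamma}{1+\gamma}$-strongly convex, with gradient $\gamma(v-\bar w)$. At its minimizer the reply is $W_\gamma(x,a)$. This computation takes $O(\sqrt\beta\log Z)$ rounds.

Next define, on centered tuples,

$$
\Phi_2(a)=\max_w\Big\{\langle a,w\rangle-F^x(w)-\frac\gamma2\|\tilde w\|^2\Big\}+\frac{\|a-b\|^2}{2(B-\gamma)}.
$$

The first term is convex, with gradient $\tilde w$ at $w=W_\gamma(x,a)$. For two arguments, strong convexity gives

$$\langle a-a',\tilde w-\tilde w'\rangle\ge\|w-w'\|^2+\gamma\|\tilde w-\tilde w'\|^2.$$

Hence this gradient is $(1/\gamma)$-Lipschitz, and $w$ is $1$-Lipschitz in $a$. So $\Phi_2$ has condition number at most $B/\gamma$.

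At the minimizer of $\Phi_2$ we have $a=b-(B-\gamma)\tilde w$. Thus $\nabla F^x(w)=a-\gamma\tilde w=b-B\tilde w$, which says $w=W_B(x,b)$. Minimizing $\Phi_2$ takes $O(\sqrt{B/\beta}\log Z)$ approximate evaluations of $W_\gamma$. ∎

Within an epoch, let $(x_k,b_k)$ be the state before step $k=0,\dots,n-1$. Put $\eta=1/10$ and

$$W_k=W_B(x_k,b_k),\qquad s_k=\|x_k-\hat x_k\|,\qquad e_k=\|W_k-\hat x_k\|.$$

**Lemma B.2 (Total error of an epoch).** *For $1\le l\le n$,*

$$
5\sum_{k<l}e_k^2\le\sum_{k<l}s_k^2+4l\eta^2.\tag{4}
$$

*Proof.* Let $b_k^+=b_k-B\tilde W_k$. The optimality conditions are $\nabla F^{x_k}(W_k)=b_k^+$ and $\nabla F^{x_k}(\hat x_k)=\mathcal D(\hat x_k)$. Both right sides are centered, so strong convexity gives $\langle b_k^+-\mathcal D(\hat x_k),\tilde W_k\rangle\ge e_k^2$. Expanding the square,

$$
\|b_k^+-\mathcal D(\hat x_k)\|^2+2Be_k^2\le\|b_k-\mathcal D(\hat x_k)\|^2.\tag{5}
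$$

Define

$$Y_k=\Big(\|b_k^+-\mathcal D(\hat x_k)\|^2+2B\sum_{j\le k}e_j^2\Big)^{1/2}.$$

The reset, (5) and Assumption 5.2 give $Y_0\le s_0+\eta$. The accuracy of each step gives $\|b_k-b_{k-1}^+\|\le\eta$ and $\|x_k-\hat x_{k-1}\|\le e_{k-1}+\eta$. Hence

$$\|\mathcal D(\hat x_k)-\mathcal D(\hat x_{k-1})\|\le s_k+e_{k-1}+\eta.$$

By (5) and the triangle inequality, $Y_k\le Y_{k-1}+s_k+e_{k-1}+2\eta$. Therefore

$$
2B\sum_{k<l}e_k^2\le Y_{l-1}^2\le3l\sum_{k<l}(s_k^2+e_k^2+4\eta^2).
$$

Since $B\ge9l$, inequality (4) follows. ∎

### B.2. Proof of Theorem 5.4

**Step 1: Descent.** Using $\hat x_k$ in the definition of $\mathcal M(x_{k+1})$,

$$\mathcal M(x_{k+1})\le\mathcal M(x_k)-s_k^2+2e_k^2+2\eta^2.$$

Sum over the first $S'$ steps of the run and apply (4) in each epoch. Since $\mathcal M(0)-\inf\mathcal M\le Q$,

$$
\sum s_k^2\le\tfrac53Q+6S'\eta^2.\tag{6}
$$

The total number $S$ of steps satisfies $10Q\le S\le20Q+1$. So the mean of $\|\nabla\mathcal M(x_k)\|^2=4s_k^2$ is at most $4(1/6+0.06)<1$.

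**Step 2: Size of the states.** Inequalities (4) and (6) hold for every completed initial part of the run. They give $\sum(s_k+e_k+2\eta)=O(Q)$. Hence the next model, all earlier proximal points and all $Y_k$ are $O(Q)$ in size. As $\mathcal D(0)=0$, so is the next bias estimate. By induction, Lemma B.1 applies at every step with $\log Z=O(\log(LQ))$.

**Step 3: Counting rounds.** We have $n\le1+10h^2$, so $\sqrt B=O(\sqrt\beta+h)$. The multiplier steps therefore fit within the stated bound.

If probes are used, then $n\ge10Q/(P+1)$, so there are at most $P$ resets. They take one round each, and there are fewer than $S$ of them.

Otherwise $n\ge(L/\beta)^{1/3}$ and $(L/\beta)^{1/6}\le\sqrt{10}\,h$. There are at most $10Q/n$ resets, which cost $O(Qh\log(LQ))$ rounds in total. ∎

### B.3. Proof of Proposition 5.7

Strong convexity of the proximal objective gives $\|\nabla\mathcal M(x)\|\le2\|\nabla f(x)\|$. This transfers the lower bound.

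For the upper bound, let $d_k=\|x_{k+1}-x_k\|$, which the server observes. Then $|d_k-s_k|\le e_k+\eta$. By (4), in each epoch,

$$\|d-s\|_2\le0.45\|s\|_2+0.2\sqrt n.$$

Some epoch has $\|s\|_2\le\sqrt n/2$. The epoch with the smallest $\|d\|_2$ therefore has $\|s\|_2\le2.05\sqrt n$. It contains a point with $\|\nabla f(\hat x_k)\|\le4.1$.

For each of its $n$ points $x$, approximate $\hat x$ by repeating the update of $b$ with $x$ fixed and $B=2L$. Cocoercivity gives

$$\langle b^+-\mathcal D(\hat x),\tilde W\rangle\ge\|b^+-\mathcal D(\hat x)\|^2/(L+2).$$

So each exact update at least halves $\|b-\mathcal D(\hat x)\|$. Strong convexity also gives $\|W-\hat x\|\le\|b^+-\mathcal D(\hat x)\|$. Logarithmically many updates, computed to inverse-polynomial accuracy, therefore give $\hat x$ within $1/(2L)$.

One of the resulting candidates has gradient norm at most $5$. The extra cost is $\tilde O(n\sqrt L)=\tilde O(L^{5/6})$. Running the method with $\varepsilon/5$ completes the proof. ∎

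## C. The Hard Instances

Fix an integer $m\ge100$, put $\varepsilon=\sqrt m/100$, and assume $\beta\ge2$. Let

$$V(z)=\min\{|z|,1-z\},\qquad U(z)=-\int_0^zV.$$

Then $V$ is $1$-Lipschitz, $|V(z)|$ is the distance from $z$ to $\{0,1\}$, $V\ge0$ on $(-\infty,1]$, and $U\ge-1/4$.

Both instances contain scalar coordinates $z_k$, called **sites**. Consecutive sites are joined by convex terms, called **links**. The derivative $q_k$ of link $k$ pulls $z_k$ up towards $z_{k-1}$.

### C.1. A Chain Lemma

Consider real numbers $z_0,\dots,z_K$, together with $q_1,\dots,q_K\in[0,m]$, $q_{K+1}=0$ and $\pi_1,\dots,\pi_K\ge0$. Suppose that

$$
g_k:=q_{k+1}-q_k-V(z_k)-\pi_k\quad\text{satisfies}\quad\|g\|_2\le\varepsilon,\tag{7}
$$

and that $z_{k-1}-z_k\ge1/m$ whenever $q_k>0$.

For each $k$, let $k'$ be the least index $k'\ge k$ with $q_{k'+1}=0$. The sites decrease by at least $1/m$ per step from $k$ to $k'$. Telescoping (7) gives, for $1\le l\le k$,

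$$
q_l+\sum_{j=l}^{k'}V(z_j)\le\sum_{j=l}^{k'}|g_j|\le\varepsilon\sqrt{k'-l+1}.\tag{8}
$$

**Lemma C.1 (Stiff chains).** *Suppose also that $z_0=1$, and that $z_{k-1}-z_k\le2/m$ whenever $q_k<m$. Then $z_k>1/4$ for all $k$.*

*Proof.* First take any $k$ with $z_k\le3/4$, and put $n=k'-k+1$. All terms on the left of (8) with $l=k$ are nonnegative. If $n>3m$, more than $n/3$ of these sites are at most $-1$. Then $n/3\le\varepsilon\sqrt n$, which is false. So $n\le3m$, and $q_k\le\varepsilon\sqrt{3m}<m$. Hence $z_{k-1}-z_k\le2/m$.

Now suppose $k$ is the first index with $z_k\le1/4$. The descent from the last earlier site above $3/4$ uses steps of at most $2/m$, so it takes more than $m/4$ steps. Thus the $\lfloor m/5\rfloor$ sites before $k$ lie in $(1/4,3/4]$, where $V\ge1/4$.

Apply (8) with $l=k-\lfloor m/5\rfloor$. It gives $m/40\le\varepsilon\sqrt{4m}=m/50$, a contradiction. ∎

### C.2. A Link with Concealed Stiffness

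Put $K=m^3$. On $\mathbb R^{2K}$, define a symmetric tridiagonal matrix $A$ by

$$
8\,v^\top Av=v_1^2+\sum_{j<2K}(v_j-v_{j+1})^2.
$$

Row sums give $A\preceq I/2$. The bound $v_j^2\le8j\,v^\top Av$ gives $A\succeq I/(32K^2)$. Define

$$
r=K^{-1/2}(1,\dots,1),\qquad s=K^{-1/2}(\underbrace{0,\dots,0}_{K},\underbrace{1,\dots,1}_{K}),\qquad\Gamma=\beta^{-1}A(I-A)^{-1}.
$$

Then $\|s\|=\langle s,r\rangle=1$ and $\|r\|=\sqrt2$. The vector $Ar$ is supported on the first coordinate. Moreover,

$$
(I+\beta\Gamma)^{-1}=I-A,\qquad\frac{I}{32\beta K^2}\preceq\Gamma\preceq\frac I\beta,\qquad r^\top\Gamma r\le\frac1{4\beta K}.\tag{9}
$$

The link is the following function of $t\in\mathbb R$ and $y\in\mathbb R^{2K}$:

$$
\ell(t,y)=\max_{q\in[0,m],\,p}\Big\{qt+\langle p,y\rangle-\frac qm-\frac{q^2}{2m^2}-\frac12p^\top\Gamma p-\frac{(q-\langle s,p\rangle)_+^2}{2\beta}\Big\}.\tag{10}
$$

It is the conjugate of a $1/(32\beta K^2)$-strongly convex function. So it is convex and $32\beta K^2$-smooth, and its gradient is the maximizer $(q,p)$. It is nonnegative and vanishes at the origin.

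Put $\sigma=(q-\langle s,p\rangle)_+/\beta$. The optimality conditions are

$$
y=\Gamma p-\sigma s,\qquad
t\ge\frac1m+\frac q{m^2}+\sigma\ \text{ if }q>0,\qquad
t\le\frac1m+\frac q{m^2}+\sigma\ \text{ if }q<m.\tag{11}
$$

A linear term $-\alpha\langle r,y\rangle$, which we call a **load**, drives $p$ towards $\alpha r$. A large load gives $\sigma=0$, so the link is stiff. Without a load, the link stretches by the additional amount $\sigma$. The load is concealed because its direct effect on a reply is proportional to $Ar$.

### C.3. The Client Losses

Fix a smooth nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$ and $\theta'\le2$. Fix a smooth function $\chi$ with $\chi(t)=t$ on $[-1,1]$, $|\chi|\le2$, $0\le\chi'\le1$ and bounded $\chi''$. Put $R=m\sqrt K$, so that $K/R=\sqrt m$.

There are $J$ blocks. Block $a$ consists of a scalar $\xi_a$, sites $z_{a,1},\dots,z_{a,K}$, and vectors $y_{a,1},\dots,y_{a,K}\in\mathbb R^{2K}$. Define

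$$
\tau_a=\xi_a/R,\qquad z_{a,0}=\theta(\tau_a),\qquad t_{a,i}=\frac1{R\sqrt K}\sum_{k\equiv i\ (\mathrm{mod}\ 2)}\langle r,y_{a,k}\rangle\quad(i=1,2),
$$

$$
\Psi_0=1,\qquad\Psi_a=\theta\Big(\frac2K\sum_{k=1}^K\theta(4z_{a,k})-1\Big).
$$

Thus $\Psi_a=0$ if at most half the sites of block $a$ are nonzero, and $\Psi_a=1$ if all exceed $1/4$. The part of the loss shared by all clients is

$$
f_0=\sum_{a=1}^J\Big[\sum_{k=1}^K\big(\ell(z_{a,k-1}-z_{a,k},y_{a,k})+U(z_{a,k})\big)+\frac K2\min\{\tau_a,0\}^2-K\Psi_{a-1}\big(2+\chi(\tau_a)\big)\Big].
$$

Split the clients into two types, of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=\lceil N/2\rceil$. A client of type $i$ has loss

$$
f_{(i)}=f_0-\frac{2N}{N_i}R^2\sum_a\theta(\tau_a)\chi(t_{a,i}).
$$

The average loss is

$$
f=f_0-2R^2\sum_a\theta(\tau_a)\big(\chi(t_{a,1})+\chi(t_{a,2})\big).
$$

Completing a block drives the next $\xi_a$ forward. As $\xi_a$ grows, one type loads the odd links and the other loads the even links. The average loss then has every link loaded, while each client has only half of them loaded.

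**Lemma C.2 (Regularity).** *There is an absolute constant $C_0$ such that each $f_{(i)}$ is $C_0$-weakly convex and $C_0\beta K^2$-smooth, and each $f_{(i)}-f$ has Hessian norm at most $C_0$. All clients have the same gradient at $0$, supported on $\xi_1$. Finally, $f(0)-\inf f\le5KJ$.*

*Proof.* The load terms have bounded Hessians, because $2N/N_i\le6$ and $\tau_a,t_{a,i}$ are linear with gradients of norm $O(1/R)$. Only these terms differ between clients.

We have $\|\nabla\Psi_a\|=O(K^{-1/2})$, $\|\nabla^2\Psi_a\|=O(1/K)$ and $R^2\ge K$. So the last two terms of each block of $f_0$ are $O(1)$-smooth. They involve only consecutive blocks, so their sum is also $O(1)$-smooth. The sum of the $U$ terms is $1$-smooth.

The links together are $O(\beta K^2)$-smooth, and those with $k\ge2$ are convex. By (10), the first link of a block is a maximum of functions $q\,\theta(\xi_a/R)+\text{affine}$ with $q\in[0,m]$. It is therefore $O(m/R^2)$-weakly convex.

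The claim about gradients at $0$ follows from $\theta(0)=\theta'(0)=V(0)=0$ and $\nabla\ell(0,0)=0$.

For the gap, choose $q=0$ and $p=2mr$ in (10). By (9), the links of parity $i$ in block $a$ sum to at least $2R^2t_{a,i}-m^2/(2\beta)$. They are also nonnegative. The corresponding load term of $f$ is at least $-2R^2(t_{a,i})_+$.

So links and loads contribute at least $-m^2/\beta$ per block. The other terms contribute at least $-K/4-4K$, and $f(0)\le0$. ∎

Within a fixed block we drop the index $a$. Let $(q_k,p_k,\sigma_k)$ belong to link $k$, and set $q_{K+1}=0$. For every client, and for $f$, the derivative in $z_k$ is the expression $g_k$ in (7), where

$$\pi_k=K\big(2+\chi(\tau_{a+1})\big)\,\partial_{z_k}\Psi_a.$$

In the last block $\pi_k=0$. Always $\pi_k\ge0$, $\pi_k=O(|z_k|)$, and $\pi_k=0$ unless $0<z_k<1/4$. Enlarge $C_0$ so that $C_0\ge10^5$ and

$$
|V(z_k)+\pi_k|\le C_0|z_k|.\tag{12}
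$$

### C.4. Stationary Points Complete Every Block

**Lemma C.3.** *If $\|\nabla f(w)\|\le\varepsilon$, then every site of $w$ exceeds $1/4$.*

*Proof.* We use induction over the blocks, so assume $\Psi_{a-1}=1$. The derivative of $f$ in $y_k$ is

$$\eta_k=p_k-\alpha_kr,\qquad\alpha_k=2m\,\theta(\tau)\chi'(t_i)\in[0,2m],$$

where $i$ is the parity of $k$. Both $\sum_k\|\eta_k\|$ and $\sum_k|g_k|$ are at most $\sqrt K\varepsilon$. By (11), inequality (8) applies.

**Step 1: Most sites are near 0 or 1.** Let $\phi_k=(z_k-1)_+$, so that $\phi_0=0$. Since $q_k>0$ forces $z_{k-1}>z_k$,

$$\sum_kg_k\phi_k=\sum_kq_k(\phi_{k-1}-\phi_k)+\sum_k\phi_k^2\ge\|\phi\|_2^2.$$

Hence $\|\phi\|_2\le\varepsilon$. Summing (7) gives $\sum_kV(z_k)\le\sqrt K\varepsilon$. As $|V(z_k)|=V(z_k)+2\phi_k$, we obtain

$$\sum_{k=1}^K|V(z_k)|\le3\sqrt K\varepsilon.$$

**Step 2: The total stretch is small.** Since $\langle s,p_k\rangle\ge-\|\eta_k\|$, we have $\sigma_k\le q_k+\|\eta_k\|$. There are three cases.

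- If $q_k=0$, then $\sigma_k\le\|\eta_k\|$.
- If $q_k>0$ and $z_{k-1}>1/2\ge z_k$, then (8) gives $\sigma_k\le\|\eta_k\|+\sum_{j=k}^{k'}|g_j|$. The intervals $[k,k']$ arising in this case are disjoint, because all their sites are at most $1/2$.
- Otherwise $q_k>0$ and the two sites are on the same side of $1/2$. Then (11) gives $\sigma_k\le z_{k-1}-z_k\le|V(z_{k-1})|+|V(z_k)|$.

Using $|V(z_0)|\le1/2$, we conclude that $\sum_k\sigma_k\le8\sqrt K\varepsilon+1/2\le9\sqrt K\varepsilon$.

By (11), $\langle r,y_k\rangle=\alpha_kr^\top\Gamma r+r^\top\Gamma\eta_k-\sigma_k$. With (9), this gives

$$\sum_k|\langle r,y_k\rangle|\le\frac m{2\beta}+10\sqrt K\varepsilon\le11\sqrt K\varepsilon.$$

Thus $|t_1|+|t_2|\le11\varepsilon/R<1$. In particular, $\chi(t_i)=t_i$ and $\chi'(t_i)=1$.

**Step 3: The loads are fully on.** We have

$$
\partial_\xi f=\sqrt m\,\big(\min\{\tau,0\}-\chi'(\tau)\big)+\theta'(\tau)\Big(\frac{q_1}R-2R(t_1+t_2)\Big).
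$$

If $\tau\le1$, the first term is at most $-\sqrt m=-100\varepsilon$. Since $q_1/R\le\varepsilon$, the second is at most $46\varepsilon$ in absolute value. This contradicts $\|\nabla f\|\le\varepsilon$.

So $\tau>1$, which gives $z_0=1$ and $\alpha_k=2m$ for all $k$.

**Step 4: The chain is stiff.** Now $\langle s,p_k\rangle\ge2m-\varepsilon\ge q_k$, so every $\sigma_k$ is zero. By (11), Lemma C.1 applies. All sites of the block exceed $1/4$, and $\Psi_a=1$. ∎

### C.5. A Training Round Reveals Few Links

Let $E_{a,j}$ be the coordinate subspace spanned by

- all coordinates of the blocks before $a$, together with $\xi_a$;
- $z_{a,k}$ and all coordinates of $y_{a,k}$, for $k\le j$;
- the first $j$ coordinates of $y_{a,k}$, for $k>j$.

Note that $E_{a,j}\subset E_{a+1,0}$. Put $\Lambda=2\lceil9\ln m\rceil+2$.

**Lemma C.4.** *Let $\beta\ge4C_0$, $a<J$ and $j+\Lambda\le K/2$. If $u\in E_{a,j}$, then every client's reply (1) to $u$ lies in $E_{a,j+\Lambda}$. Every client's gradient at a point of $E_{a,j}$ lies in $E_{a+1,0}$.*

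*Proof.* If all blocks after $a$ are zero and $\Psi_a=0$, then all derivatives in those blocks vanish. This proves the claim about gradients.

The objective in (1) is strongly convex. Minimize it with the blocks after $a$ held at zero. It suffices to show that this minimizer lies in $E_{a,j+\Lambda}$. Indeed, $\Psi_a$ is then zero, so the point is also the unrestricted minimizer. In the rest of the proof, $k>j$.

**Step 1: The vectors $y_k$.** Optimality in $y_k$ reads $p_k-\alpha_kr+\beta y_k=u_k$. Here $u_k$ is supported on the first $j$ coordinates, and $\alpha_k\ge0$. Moreover, $\alpha_k=0$ if the parity of $k$ differs from the client's type. By (9) and (11),

$$p_k=(I-A)(u_k+\alpha_kr+\beta\sigma_ks).$$

The vector $s$ is orthogonal to $u_k$, $Au_k$ and $Ar$. With $\nu=s^\top As\in[0,1/2]$, we get $\langle s,p_k\rangle=\alpha_k+(1-\nu)\beta\sigma_k$. The definition of $\sigma_k$ then gives

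$$
\sigma_k=\frac{(q_k-\alpha_k)_+}{(2-\nu)\beta}.\tag{13}
$$

If $q_k=0$, then $\sigma_k=0$ and $\beta y_k=A(u_k+\alpha_kr)$. This vector is supported on the first $j+1$ coordinates.

**Step 2: The sites.** By (12), optimality in $z_k$ reads

$$q_k-q_{k+1}=\beta_kz_k\quad\text{for some }\beta_k\ge\beta/2.$$

If $z_k<0$, then $q_{k+1}>0$, and so $z_{k+1}<z_k<0$. Repeating this argument contradicts $q_{K+1}=0$. Hence

$$
0\le z_k\le2(q_k-q_{k+1})/\beta.\tag{14}
$$

In particular, $q_k$ is nonincreasing for $k>j$.

**Step 3: Decay across unloaded links.** Suppose $\alpha_{k+1}=0$ and $q_{k+1}>0$. By (11), (13) and (14),

$$z_k\ge z_k-z_{k+1}\ge\sigma_{k+1}\ge q_{k+1}/(2\beta).$$

Then (14) gives $q_{k+1}\le\frac45q_k$. One of every two consecutive links is unloaded, so $q_{j+1+2l}\le m(4/5)^l$. For $l=\lceil9\ln m\rceil$, this is less than $1/m$.

On the other hand, $q_{k+1}>0$ forces $z_k\ge1/m$, and hence $q_k\ge1/m$ by (14). Therefore $q_k=0$ for all $k\ge j+\Lambda$. For these $k$, (14) gives $z_k=0$, and Step 1 gives the required support of $y_k$. ∎

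## D. Proof of Theorem 5.5

Scale the problem so that $\delta=C_0$. For each choice of $m$ below, also scale it so that $\varepsilon=\sqrt m/100$. Then

$$\min\{\beta,L\}\ge4C_0,\qquad\Delta=\frac{Qm}{10^4C_0}.$$

In Steps 1 and 2, we assume that queries and candidates lie in the span of the initial gradients and earlier replies. Step 3 removes this assumption.

We will use the following observation twice. Suppose every point with $\|\nabla f\|\le\varepsilon$ has all its sites above $1/4$. Then a point $x$ with at least $m$ zero sites is not $\varepsilon$-stationary. Otherwise $\|\nabla f(\hat x)\|\le\varepsilon$, and we would have

$$\sqrt m/4\le\|x-\hat x\|\le\varepsilon/(2\delta),$$

which is false.

**Step 1: The term involving $h$.** Take $m=\lfloor c_1h\rfloor$, with $c_1$ a small absolute constant. If $m<100$, then $h=O(1)$, and Step 2 alone gives the theorem.

Otherwise use the instance of Section C.3 with $K=m^3$ and $J=\lfloor\Delta/(5K)\rfloor$. For small enough $c_1$, the definition of $h$ gives

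$$C_0\beta K^2\le L\qquad\text{and}\qquad J\ge2(P+1).$$

By Lemma C.2, Assumptions 5.1–5.3 hold, and the initial gradients lie in $E_{1,0}$.

Track a subspace $E_{a,j}$ that contains all replies so far. By Lemma C.4, a training round increases $j$ by $\Lambda$, and a probe moves to $E_{a+1,0}$. Whenever $j+\Lambda>K/2$, move to $E_{a+1,0}$ at no cost.

At most $P$ blocks are ended by probes. Reaching $E_{J,0}$ therefore takes at least

$$
(J-1-P)\Big\lfloor\frac K{2\Lambda}\Big\rfloor\ \ge\ \frac{JK}{8\Lambda}\ \ge\ \frac{cQm}{\log m}
$$

training rounds. Until then, every candidate has all $K$ sites of the last block equal to zero. By Lemma C.3 and the observation above, no such candidate is $\varepsilon$-stationary.

**Step 2: The term involving the penalty.** Take $m=\lfloor\sqrt{\min\{\beta,L\}/5}\rfloor\ge100$, and now let $K=\lfloor\Delta\rfloor$. For $Q\ge C$ we have $K\ge2m$. Give every client the loss

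$$
f(z)=\sum_{k=1}^K\big(\ell_0(z_{k-1}-z_k)+U(z_k)\big),\qquad\ell_0(t)=\max_{q\in[0,m]}\Big\{qt-\frac qm-\frac{q^2}{2m^2}\Big\},
$$

with $z_0=1$. This loss is $1$-weakly convex and $(4m^2+1)$-smooth. Its initial gap is at most $m+K/4\le\Delta$. By Lemma C.1, every point with $\|\nabla f\|\le\varepsilon$ has all sites above $1/4$.

Suppose a query is supported on the first $j$ sites. The gradient there is supported on the first $j+1$ sites. For a training round, the argument for (14) applies with $\pi_k=0$. It gives $z_k\ge0$ for $k>j$, and $z_{j+1}\le2m/\beta<1/m$. Hence $q_{j+2}=0$, and all sites after $j+1$ vanish.

The initial gradient involves one site, and each round reveals at most one more. So no candidate is $\varepsilon$-stationary during the first $\lfloor K/2\rfloor-1\ge cQ\sqrt{\min\{\beta,L\}/\delta}$ rounds.

**Step 3: Arbitrary deterministic methods.** Take either instance. Let $d_0$ be its dimension and $T$ the number of rounds ruled out above. Work in dimension $d_0+(N+1)T$ with the losses $f_i(O^\top w)$, where the matrix $O$ has $d_0$ orthonormal columns. These losses satisfy the same assumptions.

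If $\mathrm{sol}_i$ denotes the reply map (1) of the original instance, the new reply to $u$ is

$$O\,\mathrm{sol}_i(O^\top u)+\beta^{-1}(I-OO^\top)u.$$

The new gradient at $w$ is $O\nabla f_i(O^\top w)$, and the Moreau gradient transforms in the same way.

Choose each column of $O$ only when its coordinate enters the tracked subspace. Choose it orthogonal to the earlier columns and to all queries and candidates named so far. Choose any remaining columns in the same way after round $T$. There are at most $(N+1)T$ queries and candidates, so the dimension suffices.

For each query or candidate $u$, the vector $O^\top u$ then lies in the subspace tracked when $u$ was named. Each reply, and the loss value that accompanies it, depends only on columns that have been chosen by the time it is given. The transcript is therefore the true run of the method on the final instance, and Steps 1 and 2 apply to it.

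The larger of the two lower bounds is at least half their sum. This proves the theorem. ∎
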